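# Learning equilibria of two-commodity congestion games takes exponentially many queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner knows the network and the players of a congestion game, but not the edge costs, and must find a pure Nash equilibrium from payoff queries. When costs are nondecreasing, binary search suggests that the number of queries should be polynomial in the number $m$ of edges and logarithmic in the number $n$ of players. We show that this fails as soon as there are two origin–destination pairs. On acyclic two-commodity networks, every randomized learner needs $\Omega(\min\{n/\log n,\,2^{\Omega(m)}\})$ queries. This holds even if a query may place an arbitrary load on every edge and observe every edge cost. In particular, $O(\log n)$ edges already force a nearly linear number of queries. We also give a deterministic algorithm that uses $2^{O(km)}\log n$ payoff queries on acyclic networks with $k$ commodities, and $2^{O(m\log m)}\log n$ in arbitrary congestion games with nondecreasing costs. Hence, for every fixed $k\ge2$, equilibria of $k$-commodity networks can be learned with $n^{o(1)}$ queries if and only if $m=o(\log n)$.

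## 1 INTRODUCTION

Congestion games describe road traffic, packet routing and other systems in which many users share a few resources. The cost functions are seldom known in advance, so an equilibrium has to be learned from observed payoffs. With $n$ players and $m$ resources, all payoffs can be learned with $nm$ queries. This is too many when the population is large.

Costs in these applications increase with load, and this can help a great deal. Fearnley et al. (2015) showed that on parallel links the dependence on $n$ is only logarithmic. They left open the problem of proving lower bounds for asymmetric networks, where players have different origins and destinations. Monotone costs give a convex potential on every network, so one might expect $\mathrm{poly}(m,\log n)$ queries to suffice there as well. Computational hardness does not rule this out, because the learner may compute without limit. We show that it is false, and we determine the order of the exponential growth in $m$. Our contributions are as follows.

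a) We prove a lower bound of $\Omega(\min\{n/\log n,2^{\Omega(m)}\})$ for acyclic networks with two commodities and nondecreasing costs (Theorem 1). Two is the smallest number of commodities for which this can hold. The construction, given in Section 5, uses $O(\log n)$ edges to cancel the curvature that monotonicity imposes on the unknown costs.

b) In Section 3 we give a block scaling algorithm whose query count is logarithmic in $n$ for every congestion game with nondecreasing costs. For any fixed number of commodities, its dependence on $m$ matches the lower bound up to the constant in the exponent (Theorem 2).

c) We prove a similar lower bound for a cooperative learner that minimizes the total congestion cost, even when that cost is convex (Theorem 3).

## 2 PROBLEM SETTING

Let $E$ be a set of $m$ resources. Each of $n$ players has a set of strategies, which are subsets of $E$. In a profile $s=(s_1,\dots,s_n)$, the *load* $z_e(s)$ is the number of players who use $e$. Player $i$ pays $\sum_{e\in s_i}f_e(z_e(s))$. A profile is a *pure equilibrium* if no player can lower her cost by changing only her own strategy. The learner knows the strategy sets and the following property of the costs.

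**Assumption 1 (Monotone costs).** Every $f_e:\{1,\dots,n\}\to\mathbb R_{\ge0}$ is nondecreasing.

When one player changes strategy, her cost changes by the same amount as the potential of Rosenthal (1973),
$$\Phi(z)=\sum_{e\in E}\sum_{t=1}^{z_e}f_e(t).$$
Every profile that minimizes $\Phi$ is therefore a pure equilibrium.

In a *$k$-commodity game*, $E$ is the edge set of a directed acyclic graph. The players form at most $k$ groups, called commodities. Each group has an origin and a destination, and its strategies are all the paths between them.

We use two kinds of queries.

- A *payoff query* names a profile of all $n$ players and returns each player's cost.
- A *load query* names any vector $z\in\{1,\dots,n\}^E$, feasible or not, and returns $f_e(z_e)$ for every $e$.

One load query simulates a payoff query. Our upper bounds use payoff queries, and our lower bounds allow load queries. Only queries are counted.

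**Proposition 1.** Suppose that each resource takes at most $r$ different positive loads on a set $\mathcal R$ of profiles. Then $mr$ payoff queries determine all payoffs on $\mathcal R$.

Indeed, these payoffs are known linear forms in at most $mr$ unknowns, and it suffices to query a basis among them. In particular, $nm$ payoff queries always suffice.

We write $y\sqsubseteq\xi$ if every coordinate of $y$ lies between $0$ and the corresponding coordinate of $\xi$. We write $t_+=\max\{t,0\}$.

## 3 BLOCK SCALING ALGORITHM

The algorithm follows the proximity scaling scheme of Hochbaum and Shanthikumar (1990). It has no access to individual resource costs, so it works with potential differences that players can observe.

In a *$\Delta$-move*, $\Delta$ players who share a strategy all switch to one common strategy. A *free move* replaces a profile by any profile with the same loads. Set
$$(J,\Gamma)=\begin{cases}((k+1)m,\ 2^{km})&\text{for $k$-commodity games,}\\ (4^m,\ m^m)&\text{for arbitrary games,}\end{cases}\qquad g=J\Gamma,\qquad \rho=(m+1)Jg .$$

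**Algorithm 1 (Block scaling).** Start from any profile $s$. Run the following phase for $\Delta=2^{\lceil\log_2 n\rceil},\dots,4,2,1$, and then once more for $\Delta=1$. Output the final $s$.

1. Set $\bar z=z(s)$. Let $\mathcal R$ be the set of profiles reachable from $s$ by $\Delta$-moves and free moves while keeping $\|z-\bar z\|_\infty\le(2\rho+g)\Delta$.
2. Learn all payoffs on $\mathcal R$ by Proposition 1.
3. Among the profiles of $\mathcal R$ in the *inner box* $\|z-\bar z\|_\infty\le2\rho\Delta$, replace $s$ by one that minimizes
$$\Phi_\Delta(z)=\sum_{e}\ \sum_{1\le t\le z_e,\ t\equiv\bar z_e\ (\mathrm{mod}\ \Delta)}f_e(t).$$

All load vectors on $\mathcal R$ are congruent to $\bar z$ modulo $\Delta$. So Step 2 takes at most $m(4\rho+2g+1)$ queries. A $\Delta$-move changes $\Phi_\Delta$ by exactly the change in the cost of one moving player, and a free move leaves it unchanged. Step 2 thus determines $\Phi_\Delta$ on $\mathcal R$ up to a constant, which is all that Step 3 needs.

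## 4 MAIN RESULTS AND OUTLINE OF PROOFS

We state the results here and prove them in Appendix A.

**Theorem 1.** There is a constant $c>0$ such that, for all sufficiently large $n$ and $m$, some two-commodity game with $n$ players and at most $m$ edges has the following property. There is a distribution over nondecreasing costs under which every randomized learner that makes at most
$$c\,\min\{n/\log n,\ 2^{cm}\}$$
load queries outputs a pure equilibrium with probability less than $1/4$. The costs are nonnegative integers bounded by $\min\{n,2^m\}^{O(1)}$. All but ten of the cost functions are fixed.

**Theorem 2.** Under Assumption 1, Algorithm 1 outputs a minimizer of $\Phi$, and hence a pure equilibrium. It makes $O(k^2m^42^{km}\log 2n)$ payoff queries in $k$-commodity games, and $O(m^2(16m)^m\log 2n)$ in arbitrary games.

Let $Q_k(n,m)$ be the worst-case number of queries needed in $k$-commodity games. For either kind of query, for deterministic or bounded-error learners, and for each fixed $k\ge2$, we obtain
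$$\Omega\big(\min\{n/\log n,\ 2^{\Omega(m)}\}\big)\ \le\ Q_k(n,m)\ \le\ \min\{nm,\ 2^{O(m)}\log 2n\}.$$

**Theorem 3.** Finding a profile that minimizes the total cost $\sum_ez_ef_e(z_e)$ with probability at least $1/2$ requires $\Omega(\min\{n,2^{\Omega(m)}\})$ load queries in two-commodity games. This holds even if every $f_e$ is nondecreasing and every $t\mapsto tf_e(t)$ is convex.

**Remark 1.** After the integer costs of Theorem 1 are scaled into $[0,1]$, every pure $\varepsilon$-equilibrium is exact for an inverse polynomial $\varepsilon$. Hence $\varepsilon^{-\Omega(1)}$ queries are needed with $O(\log(1/\varepsilon))$ edges and $\varepsilon^{-O(1)}$ players. In particular, no bound of the form $\mathrm{poly}(m,\log n,\log(1/\varepsilon))$ is possible.

**Remark 2.** For $k=1$, the matrix in the proof of Lemma 1 below is totally unimodular. We may then take $\Gamma=1$, and the query count becomes $\mathrm{poly}(m)\log 2n$. So the second commodity in Theorem 1 is necessary.

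**Outline of the upper bound.** In arbitrary games, let $\operatorname{dist}(s,s^*)$ count the players whose strategies differ. In $k$-commodity games, let it be the sum over commodities of the $\ell_1$ distance between the two edge flows. In both cases $\|z(s)-z(s^*)\|_\infty\le\operatorname{dist}(s,s^*)$. The next lemma implies that each phase ends near a minimizer of $\Phi$.

**Lemma 1.** Let $s,s^*$ be profiles with loads $z,z^*$.

(a) If $\operatorname{dist}(s,s^*)\ge\rho\Delta$, there is $\eta\in\mathbb Z^E$ with $2\Delta\eta\sqsubseteq z^*-z$ that has two properties. Some profile with loads $z+\Delta\eta$ is reachable from $s$ by free moves and at most $g$ $\Delta$-moves. Some profile with loads $z^*-\Delta\eta$ is strictly closer to $s$ than $s^*$ is.

(b) The profile $s^*$ is reachable from $s$ by free moves and at most $\operatorname{dist}(s,s^*)$ $1$-moves.

**Outline of the lower bound.** There are three steps.

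1. We build a function on a square that decreases at every counterclockwise boundary step except one hidden step. Its increments are masked by a random circulation in a well-connected graph.
2. This function is a sum of nonconvex functions of one variable. We make each of them convex by adding a large square. We then cancel the added squares exactly, using convex functions of the variables of binary counters.
3. We realize the resulting sum as the potential of an acyclic two-commodity network in which every equilibrium reveals the hidden step.

## 5 THE HARD INSTANCE

Fix $L\ge3$, and put $M=2^{L-1}-1$ and $N=2M$. The statements of this section are proved in Appendices B and C.

**A hidden uphill step.** The boundary of $\{0,\dots,N\}^2$ consists of $4N$ counterclockwise *steps*. For $1\le t\le N$ they are
$$\mathsf{bot}_t:(t-1,0)\to(t,0),\qquad \mathsf{rt}_t:(N,t-1)\to(N,t),$$
$$\mathsf{top}_t:(t,N)\to(t-1,N),\qquad \mathsf{lt}_t:(0,t)\to(0,t-1).$$
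Define six affine forms in $(u,v,w)$:
$$\lambda_1=u,\quad\lambda_2=v,\quad\lambda_3=u+v,\quad\lambda_4=u-v+N,\quad\lambda_5=w+v,\quad\lambda_6=w-v+N.$$
At a point $(u,v)$ of the square we evaluate them with $w=\lfloor u/2\rfloor$.

During one lap, each of $\lambda_1,\dots,\lambda_5$ crosses each of its levels once upward and once downward. Here level $t$ is the passage between $t-1$ and $t$. Let $\mathcal H$ be the directed multigraph on the steps that has an arc $(i,t)$ from the step that raises $\lambda_i$ through level $t$ to the step that lowers it. Its $7.5N$ arcs are listed below, with $1\le t\le N$ and $1\le r\le M$.

| Form | Arcs |
|---|---|
| $\lambda_1$ | $\mathsf{bot}_t\to\mathsf{top}_t$ |
| $\lambda_2$ | $\mathsf{rt}_t\to\mathsf{lt}_t$ |
| $\lambda_3$ | $\mathsf{bot}_t\to\mathsf{lt}_t,\quad\mathsf{rt}_t\to\mathsf{top}_t$ |
| $\lambda_4$ | $\mathsf{lt}_{N+1-t}\to\mathsf{top}_t,\quad\mathsf{bot}_t\to\mathsf{rt}_{N+1-t}$ |
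| $\lambda_5$ | $\mathsf{bot}_{2r}\to\mathsf{lt}_r,\quad\mathsf{rt}_r\to\mathsf{lt}_{M+r},\quad\mathsf{rt}_{M+r}\to\mathsf{top}_{2r}$ |

Connectivity and cuts in $\mathcal H$ will ignore directions.

**Lemma 2.** Every set $X$ of at most $2N$ steps is joined to its complement by at least $|X|/(192L)$ arcs.

In particular $\mathcal H$ is connected. Fix a spanning tree and let $D=1280N^2$. Draw a uniformly random step $\sigma$. Independently, draw $h_{i,t}$ uniformly from $\{1,\dots,D\}$ for each arc outside the tree. Give the tree arcs the unique integer values for which the net outflow of $h$ is $4N-1$ at $\sigma$ and $-1$ at every other step. Summing over one side of a fundamental cut shows that $|h_{i,t}|\le\bar h:=8ND+4N$.

**Lemma 3.** Consider a procedure that adaptively reads at most $N/(2000L)$ entries of $h$ and then names two steps. It names $\sigma$ with probability less than $1/4$.

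For every integer $t$, let $H_i(t)$ be the sum of $h_{i,t'}$ over the arcs $(i,t')$ with $t'\le t$. With $\psi(u)=u(N-u)$, define
$$W(u,v)=12\bar h\,\psi(u)\psi(v)+\sum_{i=1}^5H_i(\lambda_i).$$
The first term vanishes on the boundary. The change of the second term along a step is the net outflow at that step. So $W$ decreases along every step except $\sigma$.

A *position* is a pair of points $p=(u,v)$ and $p'=(u',v')$ of the square with $u-u'\in\{0,1\}$ and $v-v'\in\{0,1\}$. Two positions are *adjacent* if they differ in exactly one of the four coordinates, and by one.

**Lemma 4.** If no adjacent position has a smaller value of $W(p)+W(p')$, then $\sigma$ starts at $p$ or at $p'$.

**Making the terms convex.** Put $\hat u=u-M$ and $\hat v=v-M$. Then $\psi(u)\psi(v)=(M^2-\hat u^2)(M^2-\hat v^2)$ and
$$12\hat u^2\hat v^2=(\lambda_3-N)^4+(\lambda_4-N)^4-2\hat u^4-2\hat v^4 .$$
Hence $W=\sum_{i\le5}W_i(\lambda_i)$, where $W_i-H_i$ is a fixed integer polynomial of degree at most four. Set $W_6=0$. Choose a positive integer $C=N^{O(1)}$ such that every $F_i(t)=W_i(t)+Ct^2$ is convex on the integers of $[-4N,4N]$ whenever $\|h\|_\infty\le\bar h$. The added squares have no cross terms:
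$$\sum_{i=1}^6\lambda_i^2=3u^2+5v^2+2w^2+\ell(u,v,w),\qquad \ell=2N(u+w-2v)+2N^2.\tag{1}$$

**Counters.** Let $n_0=M$ and $n_j=2^{L-1-j}$ for $1\le j<L$. Put $N_j=\sum_{i\ge j}n_i$, so that $N_0=N$, $N_L=0$ and $N_{j+1}\le n_j$.

A *register* $A$ has variables $a_j\in\{0,\dots,n_j\}$ for $0\le j<L$. Its tail sums are $A_j=\sum_{i\ge j}a_i$, with $A_L=0$. A *counter* is an ordered pair $(A,B)$ of registers. For a counter, define
$$P_j=2(a_j-B_{j+1}-1)_++2(A_{j+1}-b_j)_++(b_j-a_j)_+,$$
$$G_j=2(2B_{j+1}-a_j)^2+2(2A_{j+1}-b_j)^2-3(a_j+b_j-A_{j+1}-B_{j+1}),$$
$$P=\sum_{j=0}^{L-1}3^jP_j,\qquad T_i=\sum_{j=i}^{L-1}6^{j-i}G_j .$$
The counter is *valid* if $P=0$. A *unit move* changes one variable by one, within its range.

**Lemma 5.**

(a) The map to $(A_0,B_0)$ is a bijection from valid counters to the pairs in $\{0,\dots,N\}^2$ with $A_0-B_0\in\{0,1\}$. A valid counter has $A_j=\lfloor A_0/2^j\rfloor$ and $B_j=\lfloor B_0/2^j\rfloor$. Two such pairs at $\ell_1$ distance one correspond to counters that differ by a unit move.

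(b) A valid counter has $T_i=-(A_i^2+B_i^2)$.

(c) In a counter that is not valid, some unit move lowers $P$ by at least one.

Part (b) is the cancellation we need: a convex function of the variables is concave in the values that the counter represents.

Take two counters $(U,U')$ and $(V,V')$, and let $x$ collect their $4L$ variables. Superscripts $U$ and $V$ indicate the counter. Put $F(u,v,w)=\sum_{i=1}^6F_i(\lambda_i)-C\ell(u,v,w)$ and
$$\Psi_0(x)=F(U_0,V_0,U_1)+F(U'_0,V'_0,U'_1)+C\,(3T^U_0+5T^V_0+2T^U_1),$$
$$\Psi(x)=\Psi_0(x)+K(P^U+P^V).$$
Here $K=N^{O(1)}$ is an integer that exceeds the absolute change of $\Psi_0$ under any unit move, for every $h$ with $\|h\|_\infty\le\bar h$. If both counters are valid, then (1) and Lemma 5 give
$$\Psi(x)=W(U_0,V_0)+W(U'_0,V'_0).\tag{2}$$

**The network.** Each register becomes a directed graph with an origin and a destination.

- It has two *trunks*, marked $+$ and $-$. Each trunk is a path into the destination, made of segments $L,L-1,\dots,0$ in this order. No edge enters its first vertex.
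- For each $j<L$, a *gate* edge with *quota* $n_j$ leaves the origin.
- From the head of gate $j$, two *twigs* $(j,+)$ and $(j,-)$ lead to the first vertex of segment $j$ of the trunk with the same sign. The twigs are paths, except that twig $(j,-)$ begins with a *fork*: two parallel branches that rejoin.

Suppose that $n_j$ players pass gate $j$ of register $A$ and that $a_j$ of them take the $+$ twig, for each $j$. Then segment $(j,+)$ carries $A_j$ of these players, and segment $(j,-)$ carries $N_j-A_j$.

The graph $\mathcal G_1$ consists of $U$ and $V'$ with common terminals. The graph $\mathcal G_2$ consists of $U'$ and a *reversed* copy of $V$, again with common terminals. Reversing turns every edge around and exchanges the two terminals. Commodity $i$ has $2N$ players and the terminals of $\mathcal G_i$. If $n>4N$, the remaining players join commodity 1, and $\mathcal G_1$ gets one more gate of quota $n-4N$ directly between its terminals.

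We glue $\mathcal G_1$ and $\mathcal G_2$ along pairwise vertex-disjoint edges called *crossings*. Each crossing is inserted into the interior of the two pieces named in the table. All other edges are *private*.

| | First piece | Second piece | Load |
|---|---|---|---|
| 1 | twig $(j,+)$ of $A$ | segment $(j+1,-)$ of $B$ | $a_j-B_{j+1}+N_{j+1}$ |
| 2 | each branch of twig $(j,-)$ of $A$ | segment $(j+1,+)$ of $B$ | $2B_{j+1}-a_j+n_j$, summed over the two crossings |
| 3 | twig $(j,+)$ of $A$ | twig $(j,-)$ of $B$, after its fork | $a_j-b_j+n_j$ |
| 4 | segment $(0,-)$ of $U$ | segment $(0,-)$ of $V$ | $2N-\lambda_3$ |
| 5 | segment $(0,-)$ of $U$ | segment $(0,+)$ of $V$ | $2N-\lambda_4$ |
| 6 | segment $(1,+)$ of $U$ | segment $(0,+)$ of $V$ | $\lambda_5$ |
| 7 | segment $(1,+)$ of $U$ | segment $(0,-)$ of $V$ | $\lambda_6$ |

Rows 1–3 are used for both counters $(A,B)$ and all $j<L$. Rows 1–2 are also used with $A$ and $B$ exchanged. Rows 4–7 form the *grid* of $U$ and $V$, with the forms evaluated at $(U_0,V_0,U_1)$. An identical grid joins $U'$ and $V'$. Every crossing joins registers of different commodities.

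Before any reversal, the crossings within a register are ordered as follows. On a twig, a crossing of row 3 comes last. On a trunk, the two grid crossings come last, and the $+$ trunk of the other register is met before its $-$ trunk.

Call a profile *regular* if it meets three conditions:

- Every player stays in the graph of her commodity.
- Every gate carries exactly its quota.
- At each fork, the load of the first branch's crossing exceeds that of the second by $0$ or $1$.

A regular profile determines $x$, and every $x$ arises in this way.

**Proposition 2.** The network is acyclic and has $O(L)$ edges. For every integer vector $h$ with $\|h\|_\infty\le\bar h$, it can be given nondecreasing integer costs in $[0,N^{O(1)}]$ with the following properties.

(a) Only ten cost functions depend on $h$, and each of their values depends on at most one entry of $h$.

(b) On regular profiles, $\Phi-\Psi$ is constant.

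(c) Every pure equilibrium is regular, and no unit move from its vector $x$ lowers $\Psi$.

## 6 RELATED WORK

The closest work is that of Fearnley et al. (2015), who introduced payoff query complexity for congestion games. For $m$ parallel links they give an upper bound of $O(\log n\cdot\log^2m/\log\log m+m)$ and a lower bound that is logarithmic in $n$. For symmetric games on acyclic networks they learn all payoffs with $nm$ queries. Their lower bounds are at most linear in $m$ and $\log n$, whereas Theorem 1 is exponential in $\min\{m,\log n\}$.

Cui et al. (2022) study noisy feedback without assuming monotonicity. They find $\varepsilon$-equilibria with $\widetilde O(nm^2/\varepsilon^2)$ semi-bandit samples or $\widetilde O(n^2m^3/\varepsilon^2)$ bandit samples. Michou et al. (2026) learn symmetric mixed equilibria from semi-bandit feedback. For general potential games, communication lower bounds superpolynomial in the number of players are known (Babichenko et al., 2019; Babichenko and Rubinstein, 2020). Query bounds of that size cannot hold with few resources, since $nm$ queries suffice.

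With known costs, symmetric network games reduce to minimum-cost flow, while asymmetric ones are PLS-complete (Fabrikant et al., 2004; Ackermann et al., 2008). Mixed equilibria of network games are CLS-complete (Anagnostides et al., 2026). Integral two-commodity flow is NP-hard (Even et al., 1976). These results concern computation and do not bound the number of queries.

We borrow several tools. Large fixed edge lengths that keep players on intended routes appear in Ackermann et al. (2008). The search for one exceptional vertex in Lemma 3 is a flow analogue of the parity search problems studied by Lovász et al. (1995). Lemma 2 uses the standard passage from short words in a group to expansion, as in Babai and Szegedy (1992). The exchange argument behind Theorem 2 adapts that of Hochbaum and Shanthikumar (1990).

## 7 DISCUSSION

Monotone costs make the query complexity logarithmic in the number of players for every fixed number of resources. From two commodities onward, this dependence comes at a price that is exponential in the size of the network.

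Some gaps remain. The constants in our two exponents differ. For arbitrary strategy sets, the exponent lies between order $m$ and order $m\log m$. Algorithm 1 is not claimed to be computationally efficient. Finally, the lower bound concerns pure equilibria at inverse polynomial accuracy, and it does not cover mixed equilibria.

# APPENDIX

Appendix A proves the theorems, Appendix B proves Proposition 2, and Appendix C proves the lemmas. Appendix D states two standard facts.

## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Theorem 1

Take the largest $L$ for which $4N\le n$ and the network has at most $m$ edges. Then $N=\Omega(n)$ or $L=\Omega(m)$, so
$$N/L=\Omega\big(\min\{n/\log n,\ 2^{\Omega(m)}\}\big).$$
Draw $(\sigma,h)$ as in Section 5, and use the costs of Proposition 2.

Consider any pure equilibrium. By Proposition 2(c), it is regular and no unit move lowers $\Psi$. By Lemma 5(c) and the choice of $K$, both counters are valid. By Lemma 5(a), the points $p=(U_0,V_0)$ and $p'=(U_0',V_0')$ form a position, and every adjacent position is reached by a unit move. Equation (2) and Lemma 4 now show that $\sigma$ starts at $p$ or $p'$. At most one step starts at any point. So the equilibrium gives a list of at most two steps that contains $\sigma$.

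By Proposition 2(a), a load query can be answered by reading at most ten entries of $h$. By Lemma 3, a learner with at most $N/(20000L)$ queries succeeds with probability less than $1/4$. ∎

### A.2 Proof of Theorem 2

There are $\lceil\log_2n\rceil+2$ phases with $O(m\rho)$ queries each, which gives the stated counts.

Suppose that the inner box of a phase contains the loads of a minimizer of $\Phi$. Let $s$ be the profile chosen in that phase, with loads $z$. Among the minimizers with loads in the inner box, let $s^*$ be closest to $s$, with loads $z^*$. We claim that $\operatorname{dist}(s,s^*)<\rho\Delta$.

Otherwise, take $\eta$ from Lemma 1(a). Both $z+\Delta\eta$ and $z^*-\Delta\eta$ lie coordinatewise between $z$ and $z^*$, so both lie in the inner box. The profile with loads $z+\Delta\eta$ belongs to $\mathcal R$, because reaching it from $s$ takes at most $g$ $\Delta$-moves. Hence $\Phi_\Delta(z+\Delta\eta)\ge\Phi_\Delta(z)$.

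We compare the change of $\Phi_\Delta$ from $z$ to $z+\Delta\eta$ with the change of $\Phi$ from $z^*$ to $z^*-\Delta\eta$, one resource at a time.

- If $\eta_e>0$, then $z_e+\Delta\eta_e\le z_e^*-\Delta\eta_e$. By monotonicity, each of the $\eta_e$ terms added to $\Phi_\Delta$ is at most each of the $\Delta\eta_e$ terms removed from $\Phi$.
- If $\eta_e<0$, then $z_e+\Delta\eta_e\ge z^*_e-\Delta\eta_e$. Each of the $|\eta_e|$ terms removed from $\Phi_\Delta$ is at least each of the $\Delta|\eta_e|$ terms added to $\Phi$.

Therefore
$$\Phi(z^*-\Delta\eta)-\Phi(z^*)\le-\Delta\big(\Phi_\Delta(z+\Delta\eta)-\Phi_\Delta(z)\big)\le0 .$$
Lemma 1(a) thus supplies a minimizer in the inner box that is closer to $s$. This contradiction proves the claim.

The first inner box contains every load vector. The claim puts a minimizer in each later inner box, since $\rho\Delta=2\rho(\Delta/2)$. When the extra phase starts, some minimizer is at distance less than $\rho$ from the current profile. By Lemma 1(b), it belongs to $\mathcal R$ and lies in the inner box. Since $\Phi_1=\Phi$, the output minimizes $\Phi$. ∎

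### A.3 Proof of Theorem 3

Choose $L$ as in A.1. Draw $\tau$ uniformly from $\{1,\dots,N-1\}$. Set $h_{1,\tau}=-1$ and $h_{1,\tau+1}=1$, and set all other entries to zero. Then $H_1(t)=-\mathbf 1\{t=\tau\}$, and the other $H_i$ vanish.

Let $f$ be the costs of Proposition 2, and give the learner the costs $\tilde f_e(t)=\frac1t\sum_{t'\le t}f_e(t')$. These are nondecreasing, and $t\tilde f_e(t)$ is convex. The total cost under $\tilde f$ equals the potential under $f$.

A minimizer is an equilibrium for $f$, so it is regular with valid counters, as in A.1. The smallest value of (2) is $-2$. It is attained at $p=p'=(\tau,0)$, and it forces $U_0=\tau$.

By the construction in B.2, only the two edges that carry $\lambda_1$ depend on $\tau$. On those edges, $\tilde f_e(t)$ depends on $\tau$ only through $\mathbf 1\{t=\tau\}$. Each query therefore tests at most two values of $\tau$. So $q$ queries give success probability at most $(2q+1)/(N-1)$. ∎

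## B DETAILS OF THE NETWORK: PROOF OF PROPOSITION 2

There are $O(L)$ gates, twigs, segments and crossings, so $O(L)$ edges suffice.

### B.1 Acyclicity and lengths

Contract every crossing to a vertex. We show that the resulting graph is acyclic whenever exactly one register $R$ is reversed. Let $R'$ be the other register of its counter.

Each register is acyclic, and no cycle passes through a terminal. It therefore suffices to list the crossings so that every directed path within one register meets them in increasing order. Use the following list.

1. The crossings of rows 1–3 of the other counter, by decreasing $j$. For each $j$, row 3 comes last, and the two crossings of a fork follow the direction of the trunk.
2. The grid that contains $R$.
3. The remaining crossings on the trunks of $R$, each trunk in its direction of travel.
4. The row 3 crossings between $R$ and $R'$.
5. The crossings of rows 1–2 on the trunks of $R'$, each trunk in its direction of travel.
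6. The grid that contains $R'$.

In a grid, both trunks of either register meet the two trunks of the other in the same order. So its four crossings can be listed lexicographically.

A path in the other counter meets the crossings of a twig with index $j$, then trunk crossings with indices $j-1,j-2,\dots$, and finally a grid. A path in $R$ meets groups 2, 3, 4, 5 in that order, with at most one crossing from each of groups 4 and 5. A path in $R'$ meets groups 3, 4, 5, 6 in that order, with at most one crossing from each of groups 3 and 4. The list is therefore as required.

Taking $R=V$ shows that the network is acyclic. Let $\theta$ be a topological numbering of its vertices.

Now reverse all of $\mathcal G_2$ in the contracted graph. Only $U'$ is then reversed, so this graph also has a topological numbering $\delta$. In the actual network, $\delta$ is constant across crossings. It strictly increases along private edges of $\mathcal G_1$ and strictly decreases along private edges of $\mathcal G_2$.

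Give each edge the *length* $|\delta(\text{head})-\delta(\text{tail})|$. A path is at least as long as the absolute difference of $\delta$ at its ends, with equality exactly when $\delta$ is monotone along it. Hence the shortest paths of commodity $i$ are exactly its paths in $\mathcal G_i$. Every other path is longer by at least one.

### B.2 Costs

The function $\Psi$ is an affine function of $x$ plus convex integer-valued functions of single loads. These loads are the ones in the table, together with $U_0,V_0,U'_0,V'_0$, which are the loads of private edges on the segments $(0,+)$. We assign preliminary costs as follows.

- The coefficient of each variable in the affine part becomes a constant cost on a private edge of its $+$ twig.
- A convex function $Y$ of the load of one edge gives that edge the cost $Y(t)-Y(t-1)$.
- At a fork, the function $Y$ of the total load is a strictly convex quadratic. Put $\varphi(t)=Y(t)-Y(t-1)$. Give the first crossing the cost $\varphi(2t-1)$ and the second the cost $\varphi(2t)$.
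- All other edges have cost zero.

We use these formulas for $t\le4N$ and extend the costs as constants beyond that. They are nondecreasing integers, bounded in absolute value by an integer $\beta=N^{O(1)}$ that does not depend on $h$. If the two loads at a fork satisfy $t_1-t_2\in\{0,1\}$, the fork contributes $Y(t_1+t_2)-Y(0)$ to $\Phi$.

Let $m_0$ be the number of edges. We add three further costs.

1. Each gate costs $\beta_1=2m_0\beta+1$ at loads above its quota.
2. Each edge costs $\beta_2=2m_0\beta_1+1$ times its length.
3. Each edge costs $\beta\,(\theta(\text{head})-\theta(\text{tail}))$.

The third addition makes all costs nonnegative, and it adds the same amount to all paths of a commodity. On regular profiles, the three additions contribute a constant to $\Phi$. This proves (b).

Only the edges that carry $F_1,\dots,F_5$ depend on $h$, and there are two for each of these functions. Each cost value on such an edge contains a single increment of $H_i$. This proves (a).

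### B.3 Equilibria

Consider a pure equilibrium. A player who leaves the graph of her commodity could switch to a shortest path and save at least $\beta_2-2m_0\beta_1>0$. So no player leaves it.

Each path of commodity $i$ in $\mathcal G_i$ uses exactly one gate, and the quotas sum to the number of its players. If one gate exceeded its quota, another gate of the same commodity would be below its quota. A player could move there and save at least $\beta_1-2m_0\beta>0$. So all quotas are met.

At a fork with loads $t_1,t_2$, the trunk players use both crossings. A more heavily loaded crossing therefore carries a twig player.

- If $t_1\ge t_2+2$, she saves $\varphi(2t_1-1)-\varphi(2t_2+2)>0$ by changing branch.
- If $t_2\ge t_1+1$, she saves $\varphi(2t_2)-\varphi(2t_1+1)>0$.

So the equilibrium is regular.

Finally, any unit move of $x$ can be made by one player who changes twigs, in a way that preserves regularity. A player entering a fork takes the first branch if $t_1=t_2$, and the second otherwise. A player leaving a fork is chosen from the second branch if $t_1=t_2$, and from the first otherwise. That branch has a twig player whenever the twig is occupied. At the forks along her trunk, she changes both loads equally. By (b), her cost changes by exactly the change in $\Psi$, so this change is nonnegative. This proves (c). ∎

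## C PROOFS OF THE INTERMEDIATE LEMMAS

### C.1 Proof of Lemma 1

We encode the difference between the profiles as a vector $\xi=(\omega,z^*-z)$ with $\|\omega\|_1=\operatorname{dist}(s,s^*)$.

In an arbitrary game, let $\omega_{S,S'}$ count the players who use $S$ in $s$ and $S'\ne S$ in $s^*$. Then $z^*-z=\sum\omega_{S,S'}(\mathbf 1_{S'}-\mathbf 1_S)$. So $\xi$ lies in the kernel of a $\{0,\pm1\}$ matrix with $m$ rows and at most $4^m-2^m+m\le4^m$ columns. Its subdeterminants are at most $m^m$ in absolute value.

In a $k$-commodity game, let $\omega$ list the differences of the commodity flows. Then $\xi$ satisfies flow conservation for each commodity, and $z_e^*-z_e=\sum_i\omega_{i,e}$. The matrix of these equations has $km$ columns with three entries $\pm1$, and $m$ columns with one. Hadamard's inequality bounds its subdeterminants by $2^{km}$.

(a) We have $\|\xi\|_\infty\ge\rho\Delta/J=(m+1)J\Gamma\Delta$. By Fact 1, there is a nonzero integer kernel vector $(y,\eta)$ with entries bounded by $\Gamma$ and
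$$(m+1)\Delta\,(y,\eta)\sqsubseteq\xi .$$
Thus $\|y\|_1\le g$ and $2\Delta\eta\sqsubseteq z^*-z$. Also $y\ne0$, because $\eta$ is a linear function of $y$.

In an arbitrary game, select $\Delta y_{S,S'}$ of the players counted by $\omega_{S,S'}$, for each pair. Moving them to $S'$ in $s$ gives the first profile. Returning them to $S$ in $s^*$ gives the second.

In a $k$-commodity game, subtracting $\Delta y$ from the flows of $s^*$ leaves nonnegative integer flows closer to those of $s$. Fact 2 turns them into the second profile.

For the first profile, make a free move so that each commodity uses at most $m$ distinct paths. Group its players on each path into blocks of size $\Delta$, leaving fewer than $m\Delta$ of them ungrouped. If $y_{i,e}<0$, then commodity $i$ has at least $(m+1)\Delta|y_{i,e}|$ players on $e$. So at least $|y_{i,e}|$ of its blocks use $e$. We can therefore select at most $\|y_i\|_1$ blocks whose paths sum to a flow $\phi$ with $\phi+y_i\ge0$. By Fact 2, $\phi+y_i$ is a sum of equally many paths. Move the selected blocks to these paths.

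(b) In arbitrary games, move the players one at a time. In $k$-commodity games, use the preceding paragraph with $\Delta=1$ and $y=\omega$. No player is left ungrouped, so the required blocks exist. ∎

### C.2 Proof of Lemma 2

For $r\in\mathbb Z_M$, let *class* $r$ consist of the eight steps whose index is congruent to $r$ modulo $M$. Each class induces a connected subgraph. Indeed, the first three forms connect the four steps with a common index, and $\mathsf{rt}_r\to\mathsf{lt}_{M+r}$ joins the two indices.

Since $M$ is odd, $\pi_1(r)=2r$ and $\pi_2(r)=1-r$ are permutations of $\mathbb Z_M$. The arc $\mathsf{bot}_{2r}\to\mathsf{lt}_r$ joins class $r$ to class $\pi_1(r)$. The arc $\mathsf{bot}_r\to\mathsf{rt}_{N+1-r}$ joins it to class $\pi_2(r)$.

Let $\kappa$ be the number of arcs between $X$ and its complement. Let $S$ be the set of classes contained in $X$. At most $\kappa$ classes are split by $X$, so $|X|\le8(|S|+\kappa)$. Also $|S|\le M/2$.

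If $r\in S$ and $\pi_i(r)\notin S$, then class $\pi_i(r)$ is split or the joining arc is cut. Hence $|\pi_iS\setminus S|\le2\kappa$, and the same holds for $\pi_i^{-1}$. A product $\pi$ of $d$ such permutations therefore satisfies $|\pi S\setminus S|\le2d\kappa$.

Let $\tau_a$ be translation by $a$. Then $\tau_1=\pi_1\pi_2\pi_1^{-1}\pi_2$ and $\tau_{2a}=\pi_1\tau_a\pi_1^{-1}$. Reading $a$ in binary writes every translation as a product of at most $6(L-1)$ factors. Averaging over $a\in\mathbb Z_M$ gives
$$\frac{|S|}2\le|S|\Big(1-\frac{|S|}M\Big)=\frac1M\sum_a|\tau_aS\setminus S|\le12(L-1)\kappa .$$
Thus $|X|\le8(24(L-1)+1)\kappa\le192L\kappa$. ∎

### C.3 Proof of Lemma 3

By averaging, we may assume that the procedure is a deterministic decision tree. At a node $\nu$, delete from $\mathcal H$ the arcs already read. By Lemma 2, the components with at most $2N$ vertices have total size at most $2\cdot192L\cdot N/(2000L)<N/5$. So there is exactly one other component $\mathcal C_\nu$, and $|\mathcal C_\nu|>4N-N/5$.

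At an internal node, let $X_\nu$ be the set of vertices that leave this component when the next arc is deleted. It does not depend on the value read. At a leaf, let $X_\nu$ be the set of named steps in $\mathcal C_\nu$. Along any branch, the sizes of these sets sum to at most $N/5+2$. If the procedure succeeds, then $\sigma\in X_\nu$ for some visited node $\nu$.

Let $\mathcal E$ be the event that all entries outside the spanning tree lie in $[4N+1,D-4N]$. It fails with probability at most $8N\cdot8N/D=1/20$.

Fix $a,b\in\mathcal C_\nu$ and a simple path from $b$ to $a$ that avoids the arcs already read. Sending $4N$ units along this path turns an outcome with $\sigma=a$ into one with $\sigma=b$, and it preserves all answers before $\nu$. The map is injective. On $\mathcal E$, it keeps the entries outside the tree in $\{1,\dots,D\}$. All outcomes are equally likely, so
$$\Pr(\mathcal E,\ \nu\text{ visited},\ \sigma=a)\le\Pr(\nu\text{ visited},\ \sigma=b).$$
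Averaging over $b\in\mathcal C_\nu$ bounds the left side by $\Pr(\nu\text{ visited})/(3N)$. Now sum over $\nu$ and $a\in X_\nu$. Since $N\ge6$, the success probability is at most
$$\frac1{20}+\frac{N/5+2}{3N}\le\frac1{20}+\frac1{15}+\frac19<\frac14 .\qquad∎$$

### C.4 Proof of Lemma 4

The possible pairs $(u,u')$ form the path $(0,0),(1,0),(1,1),\dots,(N,N)$, and so do the pairs $(v,v')$. Call a pair *extreme* if it is an end of this path.

Suppose first that one of the pairs is extreme. Then one of four cases applies.

- If $v=v'=0$ and $(u,u')\ne(N,N)$, move the first pair up.
- If $u=u'=N$ and $(v,v')\ne(N,N)$, move the second pair up.
- If $v=v'=N$ and $(u,u')\ne(0,0)$, move the first pair down.
- If $u=u'=0$ and $(v,v')\ne(0,0)$, move the second pair down.

In each case one of $p,p'$ makes a counterclockwise boundary step. This step does not lower $W$, so it is $\sigma$.

Now suppose that neither pair is extreme. The *outward* move of a pair goes down if its sum is at most $N$, and up otherwise. Since $N$ is even, it lowers $\psi$ of the changed entry by at least one. If the other coordinate of the moving point is not in $\{0,N\}$, then $W$ drops by at least $12\bar h-5\bar h>0$. So for both outward moves, that other coordinate lies in $\{0,N\}$. In particular, each pair is $(1,0)$ or $(N,N-1)$.

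If $(u,u')=(1,0)$, its outward move changes $p$. This forces $v=N$, and the move is the step $\mathsf{top}_1$. If $(u,u')=(N,N-1)$, its outward move changes $p'$. This forces $v'=0$, and the move is the step $\mathsf{bot}_N$. In either case the step must be $\sigma$. ∎

### C.5 Proof of Lemma 5

Suppose that $B_{j+1}=r$ and $A_{j+1}\in\{r,r+1\}$. The equation $P_j=0$ says that $A_{j+1}\le b_j\le a_j\le r+1$. This leaves four cases.

| $(a_j,b_j,A_{j+1})$ | $(A_j,B_j)$ | $G_j$ |
|---|---|---|
| $(r,r,r)$ | $(2r,2r)$ | $4r^2$ |
| $(r+1,r,r)$ | $(2r+1,2r)$ | $4r^2-4r-1$ |
| $(r+1,r+1,r)$ | $(2r+1,2r+1)$ | $4r^2-8r-2$ |
| $(r+1,r+1,r+1)$ | $(2r+2,2r+1)$ | $4r^2+1$ |

(a) Start from $A_L=B_L=0$ and use the table for decreasing $j$. In a valid counter this gives $A_j-B_j\in\{0,1\}$, $A_{j+1}=\lfloor A_j/2\rfloor$ and $B_{j+1}=\lfloor B_j/2\rfloor$.

Conversely, start from any permitted $(A_0,B_0)$ and halve repeatedly, rounding down. Every level is then a row of the table. Moreover $a_j=\lceil A_j/2\rceil\le n_j$, and likewise for $b_j$. So the counter is valid.

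Here $a_j$ counts the integers in $[1,A_0]$ that are divisible by $2^j$ but not by $2^{j+1}$. Changing $A_0$ by one therefore changes exactly one variable by one. The same holds for $B_0$.

(b) In each row, $G_j=6(A_{j+1}^2+B_{j+1}^2)-(A_j^2+B_j^2)$. The sum that defines $T_i$ telescopes.

(c) Take the largest $j$ with $P_j>0$. The induction in (a) gives $A_{j+1}-B_{j+1}\in\{0,1\}$. Apply the first case that fits.

- If $a_j>B_{j+1}+1$, decrease $a_j$.
- If $b_j<A_{j+1}$, increase $b_j$. This is allowed because $A_{j+1}\le N_{j+1}\le n_j$.
- Otherwise $b_j>a_j$. If $a_j\le B_{j+1}$, increase $a_j$.
- In the remaining case $b_j>a_j=B_{j+1}+1\ge A_{j+1}$. Decrease $b_j$.

Each of these moves lowers $P_j$ by at least one. It leaves $P_i$ unchanged for $i>j$, and it raises $P_i$ by at most two for $i<j$. So $P$ drops by at least $3^j-2\sum_{i<j}3^i=1$. ∎

## D SOME USEFUL RESULTS

**Fact 1 (Conformal decomposition; Rockafellar, 1969, with Cramer's rule).** Consider an integer matrix with at most $J$ columns, all of whose square subdeterminants have absolute value at most $\Gamma\ge1$. Every vector $\xi$ in its kernel is a sum of at most $J$ vectors $\alpha y\sqsubseteq\xi$, where $\alpha>0$ and $y$ is a nonzero integer kernel vector with $\|y\|_\infty\le\Gamma$. In particular, if $\xi\ne0$, one of these vectors has $\alpha\ge\|\xi\|_\infty/(J\Gamma)$.

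**Fact 2 (Flow decomposition).** In a directed acyclic graph with $m$ edges, every nonnegative integer flow of value $q$ from an origin to a destination is a sum of $q$ paths between them. The paths can be chosen so that at most $m$ of them are distinct.
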